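# Optimistic policy iteration near the greedy limit: A convergence theorem and a non-monotonicity result

Claude

*Autonomous unpublished manuscript*

## Abstract

General guarantees that soft-greedy approximate policy iteration converges to a point require a high temperature, whereas the method is meant to be run at a low one. Our first result is a convergence theorem for the low-temperature end. Take any finite Markov decision process with a positive start distribution, any linear features, and the least-squares advantage critic. For almost every reward function, Gibbs optimistic policy iteration converges from every initial point at every sufficiently low temperature, provided that its interpolation factor is at most a constant times the temperature. No realizability, Bellman completeness, entropy bonus or lower bound on the Fisher matrix is needed. The theorem allows sampling noise and temporal difference evaluation with $\lambda$ near one, and it includes batch Monte Carlo control under state aggregation. Our second result shows that oscillation returns if the step restriction, the advantage critic or the exclusion of exceptional rewards is dropped. It also shows that a single problem can converge at high temperatures, oscillate at a lower one, and converge again below that. In general, therefore, no temperature threshold separates the convergent soft-greedy methods from the oscillating ones.

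## 1 Introduction

We study the long-run behavior of approximate policy iteration when each policy generates the data for its own evaluation. In this setting, greedy improvement can lead to policy oscillation and chattering [3, 6]. A standard remedy is to select actions from a Gibbs distribution with temperature $\tau$. Perkins & Precup [15], Melo et al. [14] and Zou et al. [26] prove convergence when the policy depends weakly enough on the value estimate, which for Gibbs policies means a high temperature. Outside that regime, the general results give boundedness or convergence to a region [7, 25, 13]. Zhang et al. [25] stress that near-greedy policies are the ones used in practice, and they review the open problem that these pose.

Stronger conclusions are known under additional structure. Cayci et al. [4] bound the suboptimality of entropy-regularized natural policy gradient up to an approximation error. Van der Laan & Kallus [12] prove convergence of reweighted and annealed soft fitted Q-iteration when the target value function is realizable. Closest to our aim, Satpathy [17] studies Q-learning with aggregated state-action pairs. He describes its low-temperature equilibria using o-minimal geometry, proves convergence under self-correction or potential conditions, and constructs cycles without them. These results do not give convergence to a point for arbitrary dynamics and arbitrary, misspecified linear features.

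Our starting point is the work of Wagner [21, 22]. He observed that Gibbs optimistic policy iteration with interpolation factor $\kappa$ is a natural actor-critic method with step size $\kappa/\tau$ and a forgetting term. He left open where the boundary between convergence and non-convergence lies in the $(\tau,\kappa)$ plane.

This observation suggests that a low temperature could help convergence, since it weakens the forgetting. A direct perturbation argument is not enough to prove this. At a low temperature the parameters of the policy can be of order $1/\tau$, the Fisher matrix can have exponentially small eigenvalues, and the forgetting term can be as large as the gradient term. Such an argument bounds the variation of the performance, but it leaves room for small policy cycles and for large cycles of the value function.

Section 2 fixes the setting. In Section 3 we exclude all such cycles for almost every reward function. In Section 4 we show that three assumptions of the theorem are needed and that convergence is not monotone in the temperature. Section 5 collects the results into a map of the hyperparameter space.

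## 2 Background

Consider a Markov decision process with finitely many states and actions, transition kernel $\mathcal P$, discount factor $\gamma\in[0,1)$ and start distribution $\mu$. We assume $\mu(s)>0$ for all $s$. The expected rewards $r(s,a)$ range over a cube $\|r\|_\infty\le r_{\max}$, and "almost every" refers to Lebesgue measure.

A policy $\pi$ has values $V_\pi$ and $Q_\pi$, performance $J(\pi)=\sum_s\mu(s)V_\pi(s)$, and occupancies $d_\pi(s)=\sum_t\gamma^t\,\mathbb P(S_t=s)\ge\mu(s)$. These are rational functions of $\pi$ without poles on the compact set $\Pi$ of all policies.

Given features $\phi(s,a)\in\mathbb R^n$, the Gibbs policy is

$$\pi_\theta(a|s)\propto e^{\theta^\top\phi(s,a)}. \tag{1}$$

By discarding directions that do not affect the policy, we may assume that the differences $\phi(s,a)-\phi(s,b)$ span $\mathbb R^n$. For $\pi=\pi_\theta$, the least-squares advantage critic is

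$$\hat w(\theta)=\arg\min_w\sum_{s,a}d_\pi(s)\pi(a|s)\Big(Q^\lambda_\pi(s,a)-w^\top\Big[\phi(s,a)-\sum_b\pi(b|s)\phi(s,b)\Big]\Big)^2 . \tag{2}$$

Monte Carlo evaluation uses the targets $Q^1_\pi=Q_\pi$. Temporal difference evaluation uses the expected $\lambda$-returns

$$Q^\lambda_\pi=(I-\gamma\lambda\mathcal P_\pi)^{-1}\big(r+\gamma(1-\lambda)\mathcal P\hat V\big). \tag{3}$$

Here $\mathcal P_\pi$ is the transition matrix on state-action pairs, and $\hat V$ is the $d_\pi$-weighted LSTD($\lambda$) estimate in any fixed, linearly independent state features [cf. 16].

We use only three properties of the targets. They are linear in $r$, they equal $Q_\pi$ at $\lambda=1$, and they are rational in $(\pi,\lambda)$ without poles on $\Pi\times[\lambda_1,1]$ for some $\lambda_1<1$. The map $r\mapsto Q_\pi$ is invertible, so we can choose $\lambda_1$ such that $r\mapsto Q_\pi^\lambda$ has a uniformly bounded inverse.

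Optimistic policy iteration at temperature $\tau$, with evaluation errors $e_k$, is

$$w_{k+1}=w_k+\kappa_k\big(\hat w(w_k/\tau)+e_k-w_k\big),\qquad \kappa_k\in(0,1]. \tag{4}$$

Setting $\theta_k=w_k/\tau$ and $\alpha_k=\kappa_k/\tau$ gives the form found in [22]:

$$\theta_{k+1}=\theta_k+\alpha_k\big(u(\theta_k)+e_k\big),\qquad u(\theta)=\hat w(\theta)-\tau\theta. \tag{5}$$

An important special case is *state aggregation*. Here the learner sees only a class $o(s)$ of the state, and $\phi(s,a)$ is the indicator of $(o(s),a)$. The critic (2) then equals the ordinary table of averaged action values, up to a constant per class. Thus (4) includes batch Monte Carlo control with Gibbs exploration in partially observable problems.

Let $G(\theta)=\sum_s d_\pi(s)\operatorname{Cov}_{\pi(\cdot|s)}(\phi)$ be the Fisher matrix, and write $|v|_G^2=v^*Gv$. The normal equations of (2) are $G\hat w=\sum_sd_\pi(s)\operatorname{Cov}(\phi,Q_\pi^\lambda)$. For $\lambda=1$ the right side is $\nabla J$ [19, 10]. The entropy $H_s$ of $\pi_\theta(\cdot|s)$ has gradient $-\operatorname{Cov}(\phi)\theta$. Hence

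$$Gu=\nabla J+\tau\sum_sd_\pi(s)\nabla H_s+\sum_{s,a}\beta_{sa}\nabla\pi(a|s), \tag{6}$$

where $\beta_{sa}=d_\pi(s)(Q_\pi^\lambda-Q_\pi)(s,a)$. Both $\beta$ and its derivative in $\pi$ are $O(1-\lambda)$.

With $\lambda=1$ and policy-independent occupancies, (6) would be a gradient, much as for logit learning in potential games [8]. In general it is not. We write $h=\tau+1-\lambda$.

## 3 Convergence of near-greedy iteration

Given $\alpha_0>0$, a *run* is a sequence (4), with arbitrary $w_0$, that satisfies two conditions:

- $\sum_k\kappa_k=\infty$, and $\kappa_k\le\alpha_0\tau$ for all large $k$;
- $e_k=e_k'+e_k''$, where $e_k'\to0$ and $\sum_k\kappa_ke_k''$ converges.

This covers exact evaluation with constant or diminishing $\kappa_k$. When $\sum_k\kappa_k^2<\infty$, it also covers, with probability one, evaluation with vanishing conditional bias and bounded conditional variance.

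**Theorem 1.** *Fix the dynamics, $\gamma$, $\mu$, the features and $r_{\max}$. There is $\alpha_0>0$ such that for almost every $r$ there is $\lambda_0<1$ with the following property. For each $\lambda\in(\lambda_0,1]$ there is $\tau_0>0$ such that, at every temperature $\tau\in(0,\tau_0)$, the error-free iteration has finitely many fixed points and every run converges to one of them.*

*Proof outline.* The performance $J$ confines the limit set of a run near one policy (Lemma 5). It gives no control over rarely taken actions, so we construct a separate potential for those (Lemma 6). This potential first shows that rare actions are exponentially rare (Lemma 7). From their point of view the rest of the problem is then frozen, up to errors smaller than any power of $\tau$. Generic rewards give a margin of non-degeneracy that is a fixed power of $\tau$ (Lemma 4). This difference in scale lets us pin down the parameter one subspace at a time (Lemma 8). A spectral estimate finally shrinks the limit set to a point.

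We begin with bounds that hold however small the eigenvalues of $G$ are. In this section $\tau\le1$, and the constants $C,c>0$ do not depend on $\tau$, $\lambda$ or the run.

A *support* $E$ is a set of state-action pairs that contains at least one action for each state. We attach the following objects to it.

- $W_E$ is the span of the differences $\phi(s,a)-\phi(s,b)$ with both pairs in $E$. The orthogonal projections onto $W_E$ and $W_E^\perp$ are $P_E$ and $P_E^\perp$.
- $\pi^E_\theta$ is the policy (1) restricted to $E$. It depends only on $P_E\theta$.
- $J_E$, $G_E$ and $\hat w_E\in W_E$ are defined with $\pi^E_\theta$ in place of $\pi_\theta$, and $u_E=\hat w_E-\tau P_E\theta$.
- $M_E(\theta)=\sum_{(s,a)\notin E}\pi_\theta(a|s)$.
- $g_E(\theta)$ is the minimum of $1$ and the eigenvalues of $G_E(\theta)$ on $W_E$.

**Lemma 1.** *The map $\hat w_E$ is linear in $r$. It and its first two derivatives in $\theta$ are bounded by $C|r|$. If $M_E\le1/2$, then $|P_Eu-u_E|\le CM_E/g_E$.*

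*Proof.* A variance can be written as $\sum_{a<b}\pi_a\pi_b(f_a-f_b)^2$. So (2) is a weighted least-squares problem with one row for each $j=(s,\{a,b\})$. Its vector, target and weight are

$$v_j=\phi(s,a)-\phi(s,b),\qquad q_j=Q_\pi^\lambda(s,a)-Q_\pi^\lambda(s,b),\qquad p_j=d_\pi(s)\pi(a|s)\pi(b|s).$$

Cramer's rule and the Cauchy–Binet formula give the classical representation [2]

$$\hat w=\sum_\Gamma\nu_\Gamma\,v_\Gamma^{-1}q_\Gamma,\qquad \nu_\Gamma\propto\det(v_\Gamma)^2\prod_{j\in\Gamma}p_j,\qquad\sum_\Gamma\nu_\Gamma=1, \tag{7}$$

where $\Gamma$ ranges over the sets of rows that form a basis. The coefficients $\nu_\Gamma$ have bounded derivatives of every order in the variables $\log p_j$. The $q_j$ are bounded. Both $q_j$ and $\log p_j$ have bounded first and second derivatives in $\theta$, because $d_\pi\ge\mu$. This proves the bounds for $\hat w$, and the same argument applies within $W_E$.

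For the last claim, let $w'\in W_E$ solve the problem in which we keep only the rows with both actions in $E$. Their targets and log-weights differ by $O(M_E)$ from those that define $\hat w_E$. By (7), $w'=\hat w_E+O(M_E)$.

The deleted rows have total weight $O(M_E)$ and bounded residuals. Subtracting the two sets of normal equations therefore gives $G'(P_E\hat w-w')=O(M_E)$, where $G'\succeq cG_E$ is the Gram matrix of the retained rows. $\square$

Since $u$ is globally Lipschitz, replacing $\theta_k$ by $\theta_k+\sum_{l\ge k}\alpha_le_l''$ reduces every run to the case $e_k\to0$. We assume this from now on.

Let $B$ bound all the $|\hat w_E|$. By (4), the set $\Lambda$ of limit points of $(\theta_k)$ is nonempty and compact, and $|\tau\theta|\le B$ on it. We choose $\alpha_0\le1$ so that $\alpha_0|u|\le1/2$ whenever $|\tau\theta|\le B+2$, and so that $\alpha_0\|Du_E\|\le1/2$ for all $E$ and $\tau\in[0,1]$. We will reduce $\alpha_0$ twice more, using constants that do not depend on $r$.

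The next lemma is a quantitative form of the usual Lyapunov argument for limit sets [cf. 1]. Write $\operatorname{osc}F=\max_\Lambda F-\min_\Lambda F$.

**Lemma 2.** *Let $F$ and $\Delta$ be continuous, let $\varepsilon\ge0$, and suppose that as $k\to\infty$,*

$$F(\theta_{k+1})-F(\theta_k)\ge\alpha_k\big(\Delta(\theta_k)-\varepsilon-o(1)\big). \tag{8}$$

*(a) If $\Delta\ge0$, then every number strictly between $\min_\Lambda F$ and $\max_\Lambda F$ is within $\varepsilon$ of $F(\theta)$ for some $\theta\in\Lambda$ with $\Delta(\theta)\le\varepsilon$.*

*(b) If $\Delta$ is $L$-Lipschitz on the unit balls centered in $\Lambda$, then $\max_\Lambda\Delta\le\varepsilon+CL\delta+\operatorname{osc}F/\delta$ for all $\delta\in(0,\alpha_0]$.*

*(c) For every orthogonal projection $P$ and all $\delta\in(0,\alpha_0]$, we have $\max_\Lambda|Pu|\le C\delta+\operatorname{diam}(P\Lambda)/\delta$.*

*Proof.* (a) For such a number $x$, there are infinitely many $k$ with $F(\theta_k)\ge x>F(\theta_{k+1})$. At these indices, (8) gives $\Delta(\theta_k)\le\varepsilon+o(1)$ and $F(\theta_k)-x\le\varepsilon+o(1)$. Take a limit point.

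(b) Let $\theta_k\to\theta\in\Lambda$ along a subsequence, and let $l$ be the first index with $t=\alpha_k+\dots+\alpha_{l-1}\ge\delta$. The points $\theta_k,\dots,\theta_{l-1}$ lie in the unit ball about $\theta$ and within $C\delta+o(1)$ of $\theta$. Summing (8) gives $\operatorname{osc}F+o(1)\ge t(\Delta(\theta)-CL\delta-\varepsilon-o(1))$.

(c) Apply (b) to $F=v^\top\theta$ and $\Delta=v^\top u$, for unit vectors $v$ in the range of $P$. $\square$

**Lemma 3.** *Let $T$ be a square matrix of order at most $n$ with $\alpha_0\|T\|\le1/2$. Suppose that each eigenvalue $\chi$ satisfies $|\chi|\ge\sigma$ and $|\operatorname{Re}\chi|\ge|\chi|/2$, where $0<\sigma\le1$. Then every bounded solution of $x_{k+1}=x_k+\alpha_k(Tx_k+f_k)$ satisfies*

$$\limsup|x_k|\le C\sigma^{-n}\limsup|f_k|.$$

*Proof.* First let $T$ be a scalar $\chi$. If $\operatorname{Re}\chi<0$, then $|1+\alpha_k\chi|\le1-\alpha_k|\chi|/4$ for large $k$. Since $\sum\alpha_k=\infty$, this gives $\limsup|x_k|\le4\limsup|f_k|/|\chi|$. If $\operatorname{Re}\chi>0$, then $|1+\alpha_k\chi|\ge1+\alpha_k|\chi|/2$, and a violation of the same bound would force $|x_k|\to\infty$.

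In general, triangularize $T$ by a unitary matrix and apply the scalar bound to one coordinate at a time. $\square$

To identify the exceptional rewards we use Wilkie's theorem that the real exponential field is o-minimal [23]. A set is *definable* if it is given by a first-order formula in real constants, $+$, $\times$, $<$ and $\exp$. All the functions of $(\theta,r,\tau,\lambda)$ introduced above are definable. We need the following standard consequences [5].

Definable sets are Borel and have finitely many connected components. Definable maps have definable sections. Definable functions of one variable are piecewise $C^1$ and monotone. The numbers of components and pieces are bounded uniformly over a definable family.

These facts imply the following estimate [cf. 11].

**(S)** *For a definable family of smooth functions $F$, there is $K$ such that, for all $R$ and $\varepsilon$, the image under $F$ of $\{|\zeta|\le R,\ |\nabla F(\zeta)|\le\varepsilon\}$ is a union of at most $K$ intervals of total length at most $KR\varepsilon$.*

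Here points count as intervals. To verify (S), choose a definable section $\zeta(t)$ of this set with $F(\zeta(t))=t$. It has boundedly many $C^1$ pieces with monotone coordinates, so their total length is $O(R)$. On each piece, $1=\nabla F^\top\zeta'\le\varepsilon|\zeta'|$. Integrating gives (S).

For a support $E$, choose a reference action $a_s$ in $E$ for each state. For $i=(s,a)$, put $\psi_i=\phi(s,a)-\phi(s,a_s)$.

Call $(\tau,\lambda)$ *admissible* for $r$ if, for every support $E$ with $W_E\ne\{0\}$ and every $\theta\in W_E$ with $|\tau\theta|\le B$,

$$|u_E(\theta)|\le\tau^{2n+2}\quad\Longrightarrow\quad\sigma_{\min}\big(Du_E(\theta)\big)>\tau^{n+1}.$$

Here $\sigma_{\min}$ is the least singular value on $W_E$.

**Lemma 4.** *Almost every $r$ has the following three properties.*

*(a) Each $J_E$ has finitely many critical points on $W_E$, and its Hessian is nonsingular at each of them.*

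*(b) Let $\theta^\circ$ be such a point, with policy $\pi^\circ$, occupancies $d^\circ$ and advantages $A^\circ=Q_{\pi^\circ}-V_{\pi^\circ}$. For every nonempty set $\mathcal I$ of pairs outside $E$, the function*

$$f(\zeta)=\sum_{i\in\mathcal I}A_i^\circ x_i(\zeta),\qquad x_i(\zeta)=d^\circ(s)\pi^\circ(a_s|s)\,e^{(\theta^\circ+\zeta)^\top\psi_i},\qquad\zeta\in W_E^\perp,$$

*and its gradient have no common zero.*

*(c) For every $\lambda$ sufficiently close to $1$, including $\lambda=1$, the pair $(\tau,\lambda)$ is admissible for all sufficiently small $\tau$.*

*Proof.* Write $\hat w_E(\theta)=L(\theta)r$. For $b\in W_E$, let $R(\theta)b$ be the reward whose targets under $\pi_\theta^E$ are $b^\top\phi$. Then $R(\theta)$ is a uniformly bounded right inverse of $L(\theta)$.

(a) With $\lambda=1$, the map $r\mapsto\nabla J_E=G_ELr$ is onto $W_E$. By parametric transversality, zero is a regular value of $\nabla J_E$ for almost every $r$. The critical set is then discrete and definable, and so it is finite.

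(b) Fix the rewards in $E$ so that (a) holds for $J_E$. Adding $t$ to all the other rewards leaves $\theta^\circ$, $d^\circ$ and $V_{\pi^\circ}$ unchanged, and it adds $t$ to $f/\sum_{\mathcal I}x_i$. A common zero of $f$ and $\nabla f$ would make zero a critical value of this ratio. By Sard's theorem, this happens only for a null set of $t$. Fubini's theorem completes the argument.

(c) We use a covering argument of quantitative Sard type [cf. 24]. Fix $\tau$, $\lambda$ and $E$. Put $\varepsilon=\tau^{n+1}$ and $m=\dim W_E$. Call $r$ bad for a ball of radius $\varepsilon$ about $\bar\theta$ if the ball contains a point with $|u_E|\le\varepsilon^2$ and $\sigma_{\min}(Du_E)\le\varepsilon$.

Write $r=r'+R(\bar\theta)b$ with $r'\in\ker L(\bar\theta)$. This change of variables and its inverse are uniformly bounded. Fix $r'$, and let $b_1,b_2$ give bad rewards $r_1,r_2$, with witnesses $\theta_1,\theta_2$. Lemma 1 and Taylor's formula give

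$$\big(I+O(\varepsilon)\big)(b_2-b_1)=-Du_E(\theta_1;r_1)(\theta_2-\theta_1)+O(\varepsilon^2).$$

So $b_2-b_1$ is $O(\varepsilon)$, and its component along the least left singular vector of $Du_E(\theta_1;r_1)$ is $O(\varepsilon^2)$. The bad rewards for one ball therefore have measure $O(\varepsilon^{m+1})$.

The region $|\tau\theta|\le B$ is covered by $O((\tau\varepsilon)^{-m})$ such balls. Hence $(\tau,\lambda)$ is inadmissible for a set of rewards of measure $O(\varepsilon\tau^{-m})=O(\tau)$.

Now say that $(r,\lambda)$ fails if its inadmissible temperatures accumulate at zero. These temperatures form a definable set, so in that case they contain an interval $(0,\tau')$. By Fatou's lemma along $\tau=1/j$, the failing rewards form a null set for each $\lambda$. By Fubini's theorem, for almost every $r$ the failing values of $\lambda$ form a null set that does not contain $1$. This set is definable, and therefore finite. $\square$

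Fix a reward as in Lemma 4. We call the finitely many policies $\pi^E_{\theta^\circ}$ from part (a) *critical*.

Until the end of the proof of Theorem 1, we consider a sequence of admissible pairs $(\tau,\lambda)$ with $h\to0$, and one run for each pair. We suppress the index of this sequence and pass to subsequences freely. Limits refer to this sequence unless they involve $k$. A quantity is *negligible* if it is $O(\tau^K)$ for every $K$. Roots of negligible quantities are negligible, as are their products with fixed powers of $1/\tau$.

**Lemma 5.** *Along a subsequence there is a critical policy $\pi^\circ=\pi^{E_0}_{\theta^\circ}$ such that, uniformly on $\Lambda$,*

$$\pi_\theta\to\pi^\circ,\qquad P_{E_0}\theta\to\theta^\circ,\qquad P_{E_0}u\to0.$$

*Proof.* Let $\bar\phi$ denote the centered feature in (2). In each state,

$$D\pi_a[v]=\pi_av^\top\bar\phi_a,\qquad D^2\pi_a[v,v]=\pi_a\big((v^\top\bar\phi_a)^2-\operatorname{Var}(v^\top\phi)\big).$$

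The sum $\sum_a\pi_a\log^2\pi_a$ is bounded, and $J$ is smooth on $\Pi$. By the Cauchy–Schwarz inequality,

$$|D\pi[v]|+|\nabla H_s^\top v|\le C|v|_G,\qquad|D^2J[v,v]|\le C|v|_G^2. \tag{9}$$

The weights $p_j$, and hence $G$, change by a bounded factor over a unit distance. After reducing $\alpha_0$, (6) and (9) give, for $\alpha\le\alpha_0$ and $|\tau\theta|\le B+1$,

$$J(\theta+\alpha u)-J(\theta)\ge\alpha\big(|u|_G^2-Ch|u|_G-C\alpha|u|_G^2\big)\ge\alpha\big(\tfrac12|u|_G^2-Ch^2\big). \tag{10}$$

So (8) holds with $F=J$, $\Delta=\frac12|u|_G^2$ and $\varepsilon=Ch^2$.

Suppose that some points $\theta\in\Lambda$ satisfy $|u|_G\to0$ and $\pi_\theta\to\pi$, and let $E$ be the support of $\pi$. The log-probability ratios within $E$ converge. Hence $P_E\theta$ tends to some $\theta^\circ$ with $\pi=\pi^E_{\theta^\circ}$. By (6), $\nabla J\to0$. On the other hand, $\nabla J=\sum_sd_{\pi_\theta}(s)\operatorname{Cov}(\phi,Q_{\pi_\theta})$ tends to $\nabla J_E(\theta^\circ)$. Thus $\pi$ is critical.

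By Lemma 2(a), the interval $(\min_\Lambda J,\max_\Lambda J)$ now lies in a shrinking neighborhood of a finite set. So $\operatorname{osc}J\to0$, and Lemma 2(b) gives $\max_\Lambda|u|_G\to0$. All policies in the limit set therefore approach the finite set of critical policies.

By (9), late steps of the run change the policy by at most $C\max_\Lambda|u|_G+o(1)$. They cannot cross between small neighborhoods of different critical policies. This leaves a single $\pi^\circ$ along a subsequence. Finally, the probabilities in $E_0$ are bounded below, so $|P_{E_0}u|\le C|u|_G\to0$. $\square$

Abbreviate $P_{E_0}$, $W_{E_0}$ and $M_{E_0}$ to $P_0$, $W_0$ and $M_0$. From now on the reference actions are chosen in $E_0$. Put $z_i=\theta^\top\psi_i$, so that $\pi_\theta(a|s)=\pi_\theta(a_s|s)e^{z_i}$, with the first factor bounded below on $\Lambda$. The policy is a smooth function of $P_0\theta$ and the numbers $e^{z_i}$ for $i\notin E_0$.

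Call a support $E\supseteq E_0$ *closed* if it contains every $i$ with $\psi_i\in W_E$. The support $E_0$ is closed, because $P_0\theta$ stays bounded while $z_i\to-\infty$ for $i\notin E_0$.

We now construct the potential for the actions outside a support $E\supseteq E_0$, assuming that there are some. Normalize their weights by

$$m_E=\max_{\theta\in\Lambda}\max_{i\notin E}e^{z_i},\qquad y_i(\theta)=e^{z_i}/m_E .$$

Let $\bar z_s$ and $\bar\psi_s$ be the means of $z$ and $\psi$ under $\pi_\theta(\cdot|s)$. Let $A_i$ be $Q^\lambda_{\pi_\theta}(s,a)$ minus its mean under the same distribution. Fix any $\theta^\dagger\in\Lambda$, and define constants $c_i=d_\pi(s)\pi(a_s|s)$ and $b_i=A_i+\tau\bar z_s$ by evaluating at $\theta^\dagger$. The $c_i$ are bounded below. Set

$$F(\theta)=\sum_{i\notin E}c_iy_i\,(b_i-\tau z_i+\tau),\qquad\Delta(\theta)=\tfrac12\sum_{i\notin E}c_iy_i\,(u^\top\psi_i)^2. \tag{11}$$

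On unit balls centered in $\Lambda$, the first two derivatives of $F$ and the first derivative of $\Delta$ are uniformly bounded.

**Lemma 6.** *Let $\eta=\operatorname{diam}(P_0\Lambda)+\max_\Lambda M_0+\max_\Lambda|P_Eu|$. Then the functions (11) satisfy (8) with $\varepsilon=C\eta$, and*

$$|P_E^\perp\nabla F|\le C(\sqrt\Delta+\eta)\quad\text{on }\Lambda .$$

*Proof.* Substituting $\hat w=\tau\theta+u$ into the normal equations gives

$$\sum_{i=(s,a)}d_\pi(s)\pi(a|s)\big(A_i+\tau\bar z_s-\tau z_i-u^\top\psi_i+u^\top\bar\psi_s\big)\psi_i=0 .$$

Apply $P_E^\perp$, which removes the terms in $E$, and divide by $m_E$.

The policy varies by $O(\eta)$ over $\Lambda$. So does $\tau\bar z_s$, since $z_i$ is bounded for $i\in E_0$ and $\tau z_i$ is bounded for all $i$. Also $u^\top\bar\psi_s=O(|P_0u|+M_0)=O(\eta)$. Since $\nabla F=\sum_{i\notin E}c_iy_i(b_i-\tau z_i)\psi_i$, we obtain on $\Lambda$

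$$P_E^\perp\nabla F=\sum_{i\notin E}c_iy_i(u^\top\psi_i)P_E^\perp\psi_i+O(\eta). \tag{12}$$

The gradient bound follows by the Cauchy–Schwarz inequality. Because $|P_Eu|\le\eta$, (12) also gives $u^\top\nabla F=2\Delta+O(\eta)$.

Along a step from $\theta$ in the direction $u=u(\theta)$, the second derivative of $F$ is $\sum c_iy_i(b_i-\tau z_i-\tau)(u^\top\psi_i)^2$. Its absolute value is at most $C\Delta(\theta)$, with $C$ independent of $r$. After a final reduction of $\alpha_0$,

$$F(\theta+\alpha u)-F(\theta)\ge\alpha\big(\Delta(\theta)-C\eta\big)\qquad(\theta\in\Lambda,\ \alpha\le\alpha_0).$$

This implies (8), since $F$ is smooth, $\theta_k$ approaches $\Lambda$, and $e_k\to0$. $\square$

**Lemma 7.** *There is $c>0$ such that eventually $\max_\Lambda M_0\le e^{-c/\tau}$. Moreover, $\operatorname{diam}(P_0\Lambda)$ is negligible, and $P_0\theta=\theta^\circ+O(h)$ on $\Lambda$.*

*Proof.* The first claim is trivial if $E_0$ contains all pairs. Otherwise use (11) with $E=E_0$, and put $m=m_{E_0}$. By Lemma 5, $m\to0$ and $\eta\to0$. If the claim is false, then $\tau\log m\to0$ along a subsequence. Under this supposition we show that, for any choice of points $\theta\in\Lambda$,

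$$\Delta(\theta)\to0\quad\Longrightarrow\quad\max_{i\notin E_0}y_i(\theta)\to0. \tag{13}$$

If (13) fails, pass to a subsequence on which $y_i\to y_i^\circ$ and $\mathcal I=\{i:y_i^\circ>0\}$ is nonempty. We have $b_i\to A_i^\circ$ and $c_i\to c_i^\circ=d^\circ(s)\pi^\circ(a_s|s)$. Also $y_i\tau z_i=y_i\tau\log m+\tau y_i\log y_i\to0$. Lemma 6 therefore gives

$$\sum_{i\in\mathcal I}A_i^\circ c_i^\circ y_i^\circ P_0^\perp\psi_i=0 .$$

The range of the linear map $\zeta\mapsto(\zeta^\top\psi_i)_{i\in\mathcal I}$ on $W_0^\perp$ is a closed subspace. It contains the images of $P_0^\perp\theta$, whose entries are

$$\log m+\log y_i^\circ-\theta^{\circ\top}\psi_i+o(1).$$

Dividing by $\log m\to-\infty$ shows that it contains the all-ones vector, say as the image of $\xi$. Subtracting $\log m$ times this vector and taking limits shows that it also contains $(\log y_i^\circ-\theta^{\circ\top}\psi_i)_i$, say as the image of $\zeta^\circ$.

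In the notation of Lemma 4(b), $x_i(\zeta^\circ)=c_i^\circ y_i^\circ$. Hence $\nabla f(\zeta^\circ)=0$ and $f(\zeta^\circ)=\xi^\top\nabla f(\zeta^\circ)=0$. This contradicts Lemma 4(b) and proves (13).

By (13), $F$ tends to zero uniformly on $\{\theta\in\Lambda:\Delta\le C\eta\}$. Lemma 2 gives first $\operatorname{osc}F\to0$ and then $\max_\Lambda\Delta\to0$. Now (13) contradicts the normalization $\max_\Lambda\max_iy_i=1$. This proves the first claim.

For the other claims, note that $u_{E_0}$ tends to $G_{E_0}^{-1}\nabla J_{E_0}$ near $\theta^\circ$, with error $O(h)$ in $C^1$. The derivative of the limit at $\theta^\circ$ is

$$T_0=G_{E_0}^{-1}\nabla^2J_{E_0}(\theta^\circ),$$

which has real nonzero eigenvalues. By the implicit function theorem, $u_{E_0}$ has a zero $\theta'=\theta^\circ+O(h)$.

By Lemmas 1 and 5, $x_k=P_0\theta_k-\theta'$ satisfies the recursion of Lemma 3 with $T=T_0$ and

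$$\limsup_k|f_k|\le\delta\limsup_k|x_k|+C\max_\Lambda M_0,\qquad\text{where }\delta\to0 .$$

It follows that $\limsup_k|x_k|\le C\max_\Lambda M_0$, which is negligible. If $W_0=\{0\}$, these last claims are trivial. $\square$

The remaining directions are treated in decreasing order of their weight in the regression, an ordering familiar from layered least squares [20].

**Lemma 8.** *Along a subsequence, $\operatorname{diam}\Lambda$ and $\max_\Lambda|u|$ are negligible.*

*Proof.* Call a closed support $E$ *settled* if both of the following hold:

- $\operatorname{diam}(P_E\Lambda)$ is negligible;
- $W_E$ is spanned by a fixed set of vectors $\psi_i$, $i\in E$, with $\min_\Lambda e^{z_i}\ge\tau^Km_E$ for some fixed $K$.

Here $m_E=0$ if $E$ contains all pairs. By Lemma 7, $E_0$ is settled. We show that a settled support that omits some pair can be strictly enlarged, along a subsequence. After at most $n$ enlargements we have $P_E=I$, and Lemma 2(c) then completes the proof.

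*Step 1: $\Delta$ is negligible on $\Lambda$.* Use (11) for $E$. By Lemmas 2(c) and 7, $\eta$ is negligible.

Take any $\theta\in\Lambda$ with $\Delta(\theta)\le C\eta$, and project it onto the affine space $P_E\theta^\dagger+W_E^\perp$. This changes $\theta$, $F$ and $\nabla F$ by negligible amounts. By Lemma 6, the restriction of $F$ to that space has a negligible gradient at the projected point.

These restrictions form a definable family, with the coefficients in (11) and $P_E\theta^\dagger$ as parameters. Apply (S) with $R=B/\tau$. It shows that the values of $F$ on $\{\theta\in\Lambda:\Delta\le C\eta\}$ lie in boundedly many intervals of negligible length. By Lemma 2(a), $\operatorname{osc}F$ is negligible. By Lemma 2(b), so is $\max_\Lambda\Delta$.

*Step 2: choice of the next support.* Consider a subsequence together with one point $\theta^*\in\Lambda$ for each of its members. Call $i\notin E$ *visible* if $y_i(\theta^*)\ge\tau^K$ eventually, for some $K$. Let $W'$ be spanned by $W_E$ and the visible $\psi_i$. Choose the subsequence and the points so that $\dim W'$ is as large as possible.

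Some $y_i$ attains the value $1$ on $\Lambda$, and $E$ is closed, so $\dim W'>\dim W_E$. The set $E'=\{i:\psi_i\in W'\}$ is a closed support with $W_{E'}=W'$. Put

$$\delta(\theta)=|P_{E'}(\theta-\theta^*)|,\qquad U=\{\theta\in\Lambda:\delta(\theta)\le1\}.$$

On $U$, each visible $y_i$ is at least a fixed power of $\tau$. By Step 1, the corresponding $u^\top\psi_i$ are negligible there. Since $P_Eu$ is negligible too, $P_{E'}u$ is negligible on $U$.

For $i\notin E'$, the quantity $\max_Uy_i$ is negligible. Otherwise, along a further subsequence, there would be points of $U$ at which $i$ and all previously visible pairs are visible. That would contradict the maximality of $\dim W'$. Thus $M_{E'}/m_E$ is negligible on $U$.

The spanning pairs of $E$ and the visible pairs together give $g_{E'}\ge c\tau^Km_E$ on $U$, for some $K$. To see this, retain in $G_{E'}$ only the rows that compare these actions with their reference actions. Lemma 1 now shows that $u_{E'}$ is negligible on $U$.

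*Step 3: the run cannot leave.* Admissibility applies at $P_{E'}\theta^*$. For $\theta\in U$, Taylor's formula gives

$$\tau^{n+1}\delta(\theta)\le C\delta(\theta)^2+|u_{E'}(\theta)|+|u_{E'}(\theta^*)| .$$

Consequently there is a negligible $\nu$ such that every $\theta\in\Lambda$ with $\delta(\theta)\le\tau^{n+2}$ satisfies $\delta(\theta)\le\nu$ and $|P_{E'}u(\theta)|\le\nu$.

By compactness, for large $k$ the inequality $\delta(\theta_k)\le\tau^{n+2}$ implies $\delta(\theta_{k+1})\le2\nu+o(1)<\tau^{n+2}$. The run enters this region at arbitrarily late times, because $\theta^*\in\Lambda$. So it eventually stays there.

Hence $\delta\le\nu$ on all of $\Lambda$, and in particular $U=\Lambda$. Since $m_{E'}\le m_E$, the spanning pairs of $E$ and the visible pairs show that $E'$ is settled. $\square$

*Proof of Theorem 1.* By Lemma 4(c), it suffices to prove that all runs converge at all admissible pairs with small enough $h$. Suppose not, and take a sequence of non-convergent runs with $h\to0$.

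By Lemma 8 and admissibility, any $\theta^\dagger\in\Lambda$ has negligible $u(\theta^\dagger)$ and satisfies $\|Du(\theta^\dagger)^{-1}\|\le\tau^{-n-1}$. The map $\theta\mapsto\theta-Du(\theta^\dagger)^{-1}u(\theta)$ is therefore a contraction of the closed ball of radius $2\tau^{-n-1}|u(\theta^\dagger)|$ about $\theta^\dagger$. This gives a zero $\theta^f$ of $u$ at a negligible distance from all of $\Lambda$.

Let $T=Du(\theta^f)$, and let $Tv=\chi v$ with $v\in\mathbb C^n\setminus\{0\}$. Since $|\tau\theta^f|\le B$, admissibility gives $|\chi|\ge\tau^{n+1}$. We claim that $\chi$ is nearly real.

Put $\omega=Gu$, so that $D\omega=GT$ at $\theta^f$. Differentiating (6) expresses $D\omega$ as a real symmetric matrix plus

$$\tau\sum_s\nabla H_s\nabla d_\pi(s)^\top+\sum_{s,a}\nabla\pi(a|s)\nabla\beta_{sa}^\top .$$

Take the imaginary part of $v^*D\omega\,v=\chi|v|_G^2$ and use (9). This gives

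$$|\operatorname{Im}\chi|\,|v|_G\le Ch\,|D\pi[v]|. \tag{14}$$

To bound the right side, write

$$\omega=\sum_{i=(s,a)}d_\pi(s)\pi(a|s)\big(Q_\pi^\lambda(s,a)-\tau z_i\big)(\psi_i-\bar\psi_s).$$

This is a smooth function of $P_0\theta$, of the numbers $e^{z_i}$ and $\tau z_ie^{z_i}$ for $i\notin E_0$, and of $(\tau,\lambda)$. At $\theta^f$ these arguments tend to $(\theta^\circ,0,0,0,1)$. At that limit, the partial derivative in $P_0\theta$ is $\nabla^2J_{E_0}(\theta^\circ)$, which is injective on $W_0$.

For $i\notin E_0$, the derivatives of $e^{z_i}$ and $\tau z_ie^{z_i}$ in the direction $v$ are at most $C\rho$, where

$$\rho=\sum_{i\notin E_0}e^{z_i}|v^\top\psi_i|\le C\sqrt{M_0}\,|v|_G$$

by the Cauchy–Schwarz inequality. The chain rule now gives

$$|D\pi[v]|\le C(|P_0v|+\rho)\le C(|D\omega\,v|+\rho)\le C\big(|\chi|+\sqrt{M_0}\big)|v|_G .$$

The last step uses $|D\omega\,v|=|\chi||Gv|\le C|\chi||v|_G$. Since $\sqrt{M_0}$ is negligible and $|\chi|\ge\tau^{n+1}$, (14) yields $|\operatorname{Im}\chi|\le Ch|\chi|\le|\chi|/2$.

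Lemma 3 therefore applies to $x_k=\theta_k-\theta^f$, with $\sigma=\tau^{n+1}$ and $|f_k|\le C|x_k|^2+|e_k|$. The number $x=\limsup_k|x_k|$ satisfies

$$x\le C\tau^{-n(n+1)}x^2 .$$

Since $x$ is negligible, eventually $x=0$. This contradicts the choice of non-convergent runs.

Finally, at an admissible pair the zeros of $u$ are isolated and form a compact set, so there are finitely many. $\square$

The proof also locates the limits.

**Theorem 2.** *In Theorem 1, $\lambda_0$ and $\tau_0$ can be chosen so that the following hold, with $C$ independent of $\tau$ and $\lambda$.*

*(a) The policy at each fixed point is within $Ch$ of a critical policy $\pi^\circ=\pi^E_{\theta^\circ}$. Its performance is within $Ch^2$ of $J(\pi^\circ)$.*

*(b) Suppose that evaluation is exact and $\kappa\le\alpha_0\tau$ is constant. Then from almost every $w_0$ the convergence is geometric, and the corresponding $\theta^\circ$ is a strict local maximizer of $J_E$. Under state aggregation, $\pi^\circ$ is then a strict local maximizer among all policies that depend only on the current class.*

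*Proof.* It suffices to verify the assertions along a subsequence of any sequence of fixed points at admissible pairs with $h\to0$. A fixed point is a constant run, so the preceding lemmas apply. Part (a) follows from Lemma 7 and $\nabla J_{E_0}(\theta^\circ)=0$.

For (b), the map $\theta\mapsto\theta+\alpha u(\theta)$ is a diffeomorphism, because $\alpha\|Du\|\le1/2$. By the spectral estimate above, its finitely many fixed points are hyperbolic. The stable manifold theorem [18] implies that a hyperbolic fixed point with an expanding direction attracts a null set. So almost every run converges, geometrically, to a linearly stable fixed point.

By Lemma 1, $P_0u(\theta^f+v)$ tends to $(G_{E_0}^{-1}\nabla J_{E_0})(\theta^\circ+P_0v)$ uniformly for $|v|\le1$. Second derivatives are bounded, so $P_0T\to T_0P_0$. Every limit of $T$ thus has the eigenvalues of $T_0$ among its own. Stability then forces the nonsingular Hessian $\nabla^2J_{E_0}(\theta^\circ)$ to be negative definite.

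Under aggregation, consider a class $o$, an action $a$ outside the support, and an action $a'$ inside it. The fixed point equation gives

$$\tau\log\frac{\pi(a|o)}{\pi(a'|o)}=\frac{\sum_{s\in o}d_\pi(s)\big(Q_\pi^\lambda(s,a)-Q_\pi^\lambda(s,a')\big)}{\sum_{s\in o}d_\pi(s)} .$$

By Lemma 7, the left side stays below a negative constant. The numerator on the right tends to the derivative of $J$ at $\pi^\circ$ in the direction that moves probability from $a'$ to $a$. This derivative is therefore negative. Together with the negative definite Hessian on the support, this is the second-order sufficient condition for a strict local maximum. $\square$

These conclusions are compatible with the non-optimality result of [22], because a positive temperature may still displace the limit from an optimum. Under aggregation and Monte Carlo evaluation, the displacement costs $O(\tau^2)$. Theorem 1 shows that, for almost every reward, this cost can be made arbitrarily small without giving up convergence.

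## 4 Return of the oscillations

We now examine three assumptions of Theorem 1: the step restriction, the advantage critic, and the exclusion of a null set of rewards. All the examples use $\lambda=1$, exact evaluation, a positive start distribution and $r_{\max}=2$.

**Theorem 3.**

*(a) There is a problem with an open set of rewards for which, whenever $\kappa$ is constant and $3\tau\le\kappa\le1$, the iteration converges from only countably many initial points.*

*(b) Replace the centered features in (2) by $\phi(s,a)$, so that the critic fits absolute action values. There is a problem with an open set of rewards for which, at all sufficiently small $\tau$ and all sufficiently small constant $\kappa/\tau$, almost no initial point leads to convergence.*

*(c) There are a problem with $n=2$, a reward $r$ and $\tau_1>0$ with the following property. At every $\tau\le\tau_1$ there is a nonempty open set of initial points from which no run with $\sup_k\kappa_k\le\alpha_0\tau$ converges.*

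*(d) Fix $\tau_2\le\tau_1$ in (c). For almost every reward in a neighborhood of $r$, the non-convergence in (c) persists at $\tau_2$. For these same rewards, all runs converge at all sufficiently high and all sufficiently low temperatures.*

*Proof.* (a) This is the overshooting mechanism of [21]. Take states and actions $\pm1$, uniform $\mu$, $\gamma=1/2$, $\phi(s,a)=a$ and $r(s,a)=-sa$. The next state equals the action.

With $X=\tanh\theta$, we have $Q_\pi(s,a)=-a(s+X/2)+\text{const}$. The mean state under the normalized occupancy is $X/2$, so $\hat w=-X$. For nearby rewards, $\hat w=f(X)$ with $f$ close to $-X$ in $C^1[-1,1]$.

At a fixed point, $X$ and $f(X)$ have the same sign, so $X$ is near zero. The derivative of the iteration there is

$$1-\kappa+(\kappa/\tau)f'(X)(1-X^2)<-1 .$$

An orbit can converge to such a point only by hitting it. The iteration is analytic and nonconstant, so only countably many orbits do.

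(b) We adapt the cyclic structure of Jordan's game [9]. Take $\gamma=0$, three equally likely states $i\in\mathbb Z_3$, and actions $a=\pm1$. With coordinate vectors $\mathbf e_i$, let

$$\phi(i,a)=\mathbf e_{i+1}+\varepsilon a\,\mathbf e_i,\qquad r(i,a)=-a .$$

The mean action in state $i$ is $X_i=\tanh(\varepsilon\theta_i)$. The absolute critic is a smooth function $f(X)$ on $[-1,1]^3$, and at $\varepsilon=0$ it is given by $f_{i+1}=-X_i$. Fix a small $\delta$. Choose $\varepsilon>0$ and a neighborhood of $r$ on which $f$ is within $\delta$ of this linear map in $C^1$.

Suppose that $|X_i|\ge2\delta$ at a fixed point. Then $w_{i+1}$ has the opposite sign and modulus at least $\delta$. For small $\tau$, $X_{i+1}$ also has the opposite sign and modulus at least $2\delta$. Three such steps give a contradiction. So all $|X_i|<2\delta$ at every fixed point.

There, $Du/\varepsilon=Df\,\operatorname{diag}(1-X_i^2)-(\tau/\varepsilon)I$ is close to the negative cyclic shift, whose eigenvalues are $-1$ and $e^{\pm\mathrm i\pi/3}$. For small $\kappa/\tau$ the iteration is therefore a diffeomorphism with finitely many fixed points, all hyperbolic and unstable. Their stable sets are null.

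(c) We construct a circle of optimal policies along which the entropy term in (6) always pushes in the same direction. Each decision state has actions $a=\pm1$ and features $a\psi$, for a vector $\psi$ attached to the state. Put $X=\tanh\theta_1$ and $Y=\tanh\theta_2$.

From a root state, the process makes $L$ decisions with $\psi=(1,0)$ and then $L$ decisions with $\psi=(0,1)$. The state records the time and the numbers $i,j$ of positive actions in the two phases. A state with a single action then pays $r_{ij}$. It leads to one of four absorbing decision states, with probabilities $p(2i/L-1,2j/L-1)$ for a function $p$ chosen below. The absorbing states have $\psi=(1,0)$, $(0,1)$, $(1,1)$ and $(1,-1)$. All other rewards are zero.

Let $\mathcal C$ be the curve $X^2+Y^2=1/4$. Let $t(\theta)$ be the vector field with $t^\top\nabla X=-Y$ and $t^\top\nabla Y=X$.

At each point of $\mathcal C$, some absorbing state has $t^\top\nabla H_s>0$. Indeed, its entropy has a negative derivative with respect to $(\theta^\top\psi)^2$. Off the axes, $\theta_1^2$ and $\theta_2^2$ have nonzero derivatives of opposite signs along $t$. On the axes, the same is true of $(\theta_1+\theta_2)^2$ and $(\theta_1-\theta_2)^2$.

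On $\mathcal C$, let $p$ be proportional to the positive parts of these four entropy derivatives. Extend it continuously to a probability vector on $[-1,1]^2$. The absorption probabilities from the root are the Bernstein polynomials of $p$, so they approach $p$ uniformly as $L\to\infty$.

Choose $L\ge4$ large, then $\gamma$ close to $1$, and then a positive $\mu$ close to the point mass at the root. The normalized occupancies are then close to $p$ on the absorbing states and have small total mass elsewhere. Hence

$$\ell(\theta):=\sum_sd_\pi(s)\,t^\top\nabla H_s>0\quad\text{on }\mathcal C .$$

The performance is a polynomial of degree at most $L$ in each of $X$ and $Y$, and it depends linearly on $(r_{ij})$. When the process starts at the root, this linear map is bijective, since the Bernstein polynomials form a basis. It remains bijective for nearby $\mu$. We can therefore choose rewards with $\|r\|_\infty<1$ such that

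$$J=-c\,(X^2+Y^2-1/4)^2,\qquad c>0.$$

For small $\delta$, the set $\mathcal K=\{\theta:J\ge-\delta\}$ is a compact annulus on which $\ell>0$, and $\nabla J\ne0$ on $\mathcal K\setminus\mathcal C$. Since $t^\top\nabla J=0$, (6) gives $t^\top Gu=\tau\ell>0$ on $\mathcal K$. So $\mathcal K$ contains no fixed point.

For small $\tau$, (10) shows that a step increases $J$ wherever $-\delta\le J\le-\delta/2$. Elsewhere in $\mathcal K$, a step decreases $J$ by less than $\delta/2$. Thus $\mathcal K$ is forward invariant. A convergent run must tend to a fixed point, because $\sum\alpha_k=\infty$. So no run that starts in $\mathcal K$ converges.

(d) Changing the reward to $r'$ changes $u$ uniformly by $O(|r'-r|)$. Keep the original function $J$ and the original annulus. At $\tau=\tau_2$, for $r'$ near $r$, the field still has no zero in $\mathcal K$. Inequality (10) acquires only an extra term $-C\alpha|r'-r|$, so $\mathcal K$ remains forward invariant. Non-convergence therefore persists.

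For $\tau>\sup\|D\hat w\|$, the map $w\mapsto\hat w(w/\tau)$ is a contraction, and all runs converge, as in [15]. For almost every $r'$, Theorem 1 gives convergence at all sufficiently low temperatures. $\square$

Part (b) separates two critics that are treated together in [22]. They produce the same policies under state aggregation. With general features, centering can decide whether near-greedy iteration converges. Part (d) shows that $\tau_0$ cannot be bounded below uniformly in the reward, even for fixed dynamics and features.

## 5 A revised map

For the advantage critic with Monte Carlo evaluation, the results give the following picture of the hyperparameter space.

| Temperature | Interpolation factor | Behavior |
|---|---|---|
| High | Any constant | Converges, by contraction [cf. 15] |
| Intermediate | Arbitrarily small | Can oscillate on an open set of rewards (Theorem 3(d)) |
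| Low | $\kappa/\tau$ large | Can oscillate on an open set of rewards (Theorem 3(a)) |
| Low | $\kappa\le\alpha_0\tau$ | Converges for almost every reward (Theorem 1) |

The boundary asked about in [22] therefore cannot in general be a single temperature threshold. For almost every reward, a wedge of convergent methods is attached to the natural actor-critic corner, and the linear order of its width cannot be improved in general. Any diminishing schedule with $\sum\kappa_k=\infty$ eventually enters this wedge when the fixed temperature is low enough.

The theorem has several limitations. It gives no effective estimate of $\tau_0$, $\lambda_0$ or the number of samples needed. It uses a positive start distribution and discounted state weighting. For general features, the local optimality in Theorem 2 concerns only the support of the limiting policy. Finally, it treats least-squares evaluation followed by interpolation, and it does not settle the behavior of incremental linear Sarsa, whose updates lack the preconditioning by $G^{-1}$.
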